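# Mixability Equals Stochastic Mixability for Arbitrary Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixability asks for one prediction that is good for every outcome. Stochastic mixability lets the prediction depend on the distribution of the data. The two are known to be equivalent for the model of all predictors under a supportability condition, and for other models under a minimax assumption. We prove the equivalence without either assumption. It holds for arbitrary models, unbounded losses, and any dominated family of distributions that is closed under countable mixtures. Semicontinuity of the loss can replace domination. More generally, the amounts by which the two conditions fail are equal at every learning rate whenever risk minimization is well posed. This identifies the margin condition, for every exponent, with a worst-case mixability property. Without well-posedness, we bound one amount by the other for families spanned by $k$ distributions, and the bound is optimal up to a factor $1-1/k$.

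## 1 Introduction

In *sequential prediction*, fast rates are governed by Vovk's *mixability* [2]. Given any mixture of predictors, the learner must find a single predictor that does as well as the mixture, whatever the outcome.

In *statistical learning*, Van Erven, Grünwald, Reid and Williamson [1] proposed *stochastic mixability* as the corresponding condition. Here the single predictor is chosen after the distribution of the data is fixed. Passing from the second condition to the first therefore requires an exchange of quantifiers.

**Known Equivalences** Theorem 5 of [1] makes this exchange for the model of all predictors and the family of all distributions. It assumes a countable input space and a set of pseudo-likelihoods that is closed and *pre-supportable*. The most general later result that we know is due to Van Erven, Grünwald, Mehta, Reid and Williamson [3, §4]. They allow general models and families, but postulate the exchange as a *minimax assumption* (their Assumption C). They verify it under convexity and continuity conditions (their Assumption D).

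**Our Contribution** We show that stochastic mixability itself justifies the exchange. We measure the failure of the two conditions at learning rate $\eta$ by a stochastic gap $\gamma(\eta)$ and a worst-case gap $\Gamma(\eta)$, and prove the following.

**(a)** Under mild regularity, $\Gamma(\eta)=\gamma(\eta)$ for all $\eta$ whenever risk minimization is well posed, and stochastic mixability implies well-posedness. The model need not be convex or compact, and the loss need not be bounded.

**(b)** For lower semicontinuous losses, and so for all losses on countable spaces, the equivalence of [1] holds without pre-supportability and for every model.

**(c)** For compact models, stochastic mixability implies the minimax assumption of [3]. For other models that assumption can be false while (a) still applies.

**(d)** For bounded losses, the margin condition with exponent $\kappa>1$ holds uniformly if and only if $\Gamma(\eta)=O(\eta^{\kappa/(\kappa-1)})$.

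**(e)** For the convex hull of $k$ distributions, well posed or not, $e^{-\eta\Gamma}-1+\eta\Gamma\le k\eta\gamma$. The resulting bound on $\Gamma$ is optimal up to a factor $1-1/k$.

**Outline** Section 2 defines the gaps and §3 proves (a). We obtain (b) and (c) in §4, (d) and its consequences for rates in §5, and (e) in §6. Related work is discussed in §7. The longer proofs are in Appendix A.

## 2 Mixability, Stochastic Mixability and Their Gaps

### 2.1 The Two Conditions

Let $\ell:\mathcal Y\times\mathcal A\to[0,\infty]$ be a measurable loss and $\mathcal F$ a set of measurable predictors $f:\mathcal X\to\mathcal A$. For $z=(x,y)\in\mathcal Z=\mathcal X\times\mathcal Y$, write $\ell_f(z)=\ell(y,f(x))$. When we integrate over $\mathcal F$, we take $\ell_f(z)$ to be jointly measurable. For $\eta>0$, the *mix loss* of a distribution $\pi$ on $\mathcal F$ is
$$m_\pi(z)=-\frac1\eta\ln\int e^{-\eta\ell_f(z)}\,\pi(\mathrm df).$$

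**Definition 1 (Mixability).** The model $\mathcal F$ is *$\eta$-mixable* if for every $\pi$ some $f\in\mathcal F$ satisfies $\ell_f\le m_\pi$ everywhere. The loss $\ell$ is *$\eta$-mixable* if this holds with $\mathcal Z=\mathcal Y$ and $\mathcal F=\mathcal A$.

Let $\mathcal P$ be a nonempty family of distributions on $\mathcal Z$. Put $R(P,f)=\mathbf E_P\,\ell_f$ and $H(P)=\inf_{f\in\mathcal F}R(P,f)$. As in [1], **we assume throughout that $H(P)$ is finite and attained for every $P\in\mathcal P$.** We write $f_P$ for a minimizer and, when $P$ is understood, $\Delta_f=\ell_f-\ell_{f_P}$.

**Definition 2 (Stochastic Mixability).** The triple $(\ell,\mathcal F,P)$ is *$\eta$-stochastically mixable* if $\mathbf E_P\,e^{-\eta\Delta_f}\le1$ for all $f\in\mathcal F$.

Jensen's inequality and Tonelli's theorem give
$$H(P)-\mathbf E_P\,m_\pi=\frac1\eta\mathbf E_P\ln\int e^{-\eta\Delta_f}\pi(\mathrm df)\le\frac1\eta\ln\sup_f\mathbf E_P\,e^{-\eta\Delta_f}.\tag{1}$$
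The converse step goes back to Li [4] and is also used in [1].

**Lemma 1.** *Let $h,g:\mathcal Z\to[0,\infty]$ be measurable with $\mathbf E\,h<\infty$. If $\mathbf E\,h\le\mathbf E[-\frac1\eta\ln((1-\lambda)e^{-\eta h}+\lambda e^{-\eta g})]$ for all $\lambda\in(0,1)$, then $\mathbf E\,e^{\eta(h-g)}\le1$.*

*Proof.* With $r=e^{\eta(h-g)}$, the hypothesis reads $\mathbf E[\lambda^{-1}\ln(1-\lambda+\lambda r)]\le0$. The integrand is at least $-2\ln2$ for $\lambda\le1/2$, and tends to $r-1$ as $\lambda\downarrow0$. Apply Fatou's lemma. □

Together, (1) and Lemma 1 recover [1, Theorem 2]: $\eta$-stochastic mixability holds if and only if $H(P)\le\mathbf E_P\,m_\pi$ for all $\pi$.

### 2.2 The Two Gaps

**Definition 3 (Gaps).** Consider the inequality
$$R(P,f)\le\mathbf E_P\,m_\pi+c.\tag{2}$$

- The *stochastic gap* $\gamma(\eta)$ is the infimum of the $c\ge0$ such that, for every $\pi$ and every $P\in\mathcal P$, some $f\in\mathcal F$ satisfies (2).
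- The *worst-case gap* $\Gamma(\eta)$ is the infimum of the $c\ge0$ such that, for every $\pi$, some $f\in\mathcal F$ satisfies (2) for all $P\in\mathcal P$ simultaneously.

Clearly $\gamma\le\Gamma$. Moreover, $\gamma(\eta)=0$ exactly when $(\ell,\mathcal F,P)$ is $\eta$-stochastically mixable for all $P\in\mathcal P$. If $\mathcal P$ contains all point masses, then $\Gamma(\eta)$ is the additive slack needed in Definition 1.

We keep the terminology of [1]. In [3], Definition 2 is renamed the *central condition*, and $\Gamma(\eta)=0$ is called *weak stochastic mixability*.

## 3 Equality of the Gaps

We call $(\mathcal F,\mathcal P)$ *regular* if $\mathcal P$ is convex and at least one of the following holds.

- **(D)** $\mathcal P$ is closed under countable mixtures and is dominated by a $\sigma$-finite measure.
- **(S)** $\mathcal P$ is closed under countable mixtures, $\mathcal Z$ is a separable metric space with its Borel $\sigma$-algebra, and every $\ell_f$ is lower semicontinuous.
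- **(K)** $\mathcal F$ is a compact metric space and $f\mapsto\ell_f(z)$ is lower semicontinuous for every $z$.

Condition (D) places no restriction on the loss or the model.

**Definition 4.** A distribution $P$ is *well posed* if $R(P,f_n)\to H(P)$ implies $\ell_{f_n}\to\ell_{f_P}$ in $P$-probability.

Recall the *margin condition* [5, 1] with constants $\kappa\ge1$ and $c_0>0$:
$$c_0\big(\mathbf E_P\,\Delta_f^2\big)^\kappa\le\mathbf E_P\,\Delta_f\qquad\text{for all }f\in\mathcal F.\tag{3}$$
We will repeatedly use the convex function $\varphi(x)=e^{-x}-1+x$, which is positive except at $x=0$.

**Lemma 2.** *If $(\ell,\mathcal F,P)$ is $\eta$-stochastically mixable for some $\eta>0$, or satisfies (3) for some constants, then $P$ is well posed.*

*Proof.* In the first case $\mathbf E_P\,\varphi(\eta\Delta_f)\le\eta\,\mathbf E_P\,\Delta_f$. In either case, Markov's inequality shows that $\mathbf E_P\,\Delta_{f_n}\to0$ forces $\Delta_{f_n}\to0$ in probability. □

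**Theorem 3.** *Let $(\mathcal F,\mathcal P)$ be regular.*

1. *If every $P\in\mathcal P$ is well posed, then $\Gamma(\eta)=\gamma(\eta)$ for all $\eta>0$.*
2. *For any $\eta>0$, the triple $(\ell,\mathcal F,P)$ is $\eta$-stochastically mixable for all $P\in\mathcal P$ if and only if $\Gamma(\eta)=0$.*

Part 1 needs no uniformity in $P$. For instance, it suffices that each $P$ satisfies (3) with its own constants. The proof rests on the following minimax lemma, proved in Appendix A.1.

**Lemma 4.** *Let $(\mathcal F,\mathcal P)$ be regular and let every $P\in\mathcal P$ be well posed. Suppose that $m:\mathcal Z\to[0,\infty]$ is measurable and that $H(P)\le\mathbf E_P\,m$ for all $P\in\mathcal P$. Then for every $\delta>0$ there is an $f\in\mathcal F$ with*
$$R(Q,f)\le\mathbf E_Q\,m+\delta\qquad\text{for all }Q\in\mathcal P.\tag{4}$$
*Under (K) one may take $\delta=0$.*

*Proof of Theorem 3.* For part 1 we may assume $\gamma(\eta)<\infty$. Lemma 4 with $m=m_\pi+\gamma(\eta)$ gives $\Gamma(\eta)\le\gamma(\eta)+\delta$ for every $\delta>0$.

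For part 2, stochastic mixability gives $\gamma(\eta)=0$ and, by Lemma 2, well-posedness. Hence $\Gamma(\eta)=0$. The converse follows from $\gamma\le\Gamma$. □

**Example 1 (the hypotheses are needed).** Let $\mathcal Z=\mathcal Y$ and $\mathcal F=\mathcal A=\mathcal Y^{\mathbb N}$, with
$$\ell(y,a)=\sup_{n\ge1}\,(1-1/n)\,\mathbf 1\{y=a_n\}.$$
Every action has $\sup_y\ell(y,a)=1$. The constant sequence $(b,b,\dots)$ has loss $\mathbf 1\{y=b\}$, and the uniform mixture of two different constant sequences has $m_\pi\le1/2$. So $\Gamma(\eta)\ge1/2$ whenever $\mathcal P$ contains the point masses. In each of the following cases, however, $H\equiv0$ and hence $\gamma\equiv0$.

- Let $\mathcal Y=[0,1]$, with all distributions. Each $P$ has a non-atom $b$, so it is $\eta$-stochastically mixable for every $\eta$. Only domination is missing from (D), and only semicontinuity from (S).
- Let $\mathcal Y=\mathbb N$, with the finitely supported distributions. Each $P$ is again stochastically mixable. Only closure under countable mixtures is missing from (D).
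- Let $\mathcal Y=\mathbb N$, with all distributions. Now (D) holds and the losses of minimizing sequences converge in probability, but $H(P)$ need not be attained.

## 4 When the Two Conditions Coincide

Let $\Phi=\{p:\mathcal Z\to[0,1]\mid p\le e^{-\eta\ell_f}\text{ for some }f\in\mathcal F\}$. For $\mathcal Z=\mathcal Y$ and $\mathcal F=\mathcal A$ this is the pseudo-likelihood set $e^{-\eta\mathcal S}$ of [1]. As there, "closed" refers to the supremum norm.

**Theorem 5.** *Let $\mathcal P$ consist of all distributions on $\mathcal Z$. Suppose that (K) holds, or that (S) holds and $\Phi$ is closed. Then $(\ell,\mathcal F,P)$ is $\eta$-stochastically mixable for all $P$ if and only if $\mathcal F$ is $\eta$-mixable.*

*Proof.* Mixability gives $\Gamma(\eta)=0$ and hence $\gamma(\eta)=0$. Conversely, apply Lemmas 2 and 4 with $m=m_\pi$, and let $Q$ range over the point masses. Under (K) this finishes the proof. Under (S) it shows that $e^{-\eta\delta}e^{-\eta m_\pi}\in\Phi$ for all $\delta>0$, and closedness gives $e^{-\eta m_\pi}\in\Phi$. □

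Example 2 of [1] asks whether stochastic mixability can hold nontrivially without ordinary mixability. Theorem 5 answers the distribution-free form of this question: the game restricted to the model must be mixable.

For the set $\mathcal F_{\rm full}$ of all measurable predictors we obtain the following (Appendix A.2).

**Corollary 6.** *Let $\mathcal X$ be countable, or let $\mathcal X$ be arbitrary and $\mathcal Y,\mathcal A$ standard Borel. Suppose that either*

1. *$\mathcal Y$ is separable metric, each $\ell(\cdot,a)$ is lower semicontinuous, and $e^{-\eta\mathcal S}$ is closed; or*
2. *$\mathcal A$ is compact metric and each $\ell(y,\cdot)$ is lower semicontinuous.*

*Then $\ell$ is $\eta$-mixable if and only if $(\ell,\mathcal F_{\rm full},P)$ is $\eta$-stochastically mixable for all $P$.*

For countable $\mathcal Y$, pre-supportability can thus simply be deleted from [1, Theorem 5]. For general $\mathcal Y$ something must replace it. Indeed, the first loss in Example 1 is not mixable, although its set $\Phi=\{p\mid\inf p\le e^{-\eta}\}$ is closed.

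**Remark 1.** Pre-supportability asks that $s=-\frac1\eta\ln p$ minimize the risk under some distribution, for $p\in\Phi$. The proof in [1] uses this at boundary points of $\Phi$. Requiring it at all boundary points already excludes the square loss on $[0,1]$. The function with $s(y)=y^2+y$ for $y>0$ and $s(0)=1$ gives a boundary point, yet it exceeds $\ell(\cdot,0)$ everywhere.

We turn to the route taken in [3]. Put
$$S_\pi(P,f)=\mathbf E_P\big[e^{-\eta m_\pi}e^{\eta\ell_f}\big],\qquad\text{with }0\cdot\infty=0.$$
Stochastic mixability gives $S_\pi(P,f_P)\le1$. The minimax assumption of [3] then supplies $\inf_f\sup_PS_\pi(P,f)\le1$, their *predictor condition*, which implies $\Gamma(\eta)=0$. For compact models no such assumption is needed (Appendix A.3).

**Theorem 7.** *Let $\mathcal P$ be convex and let (K) hold. Then $(\ell,\mathcal F,P)$ is $\eta$-stochastically mixable for all $P\in\mathcal P$ if and only if for every $\pi$ some $f\in\mathcal F$ satisfies $\sup_{P\in\mathcal P}S_\pi(P,f)\le1$.*

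Without compactness the predictor condition can fail, so Theorem 3 cannot be proved by verifying the minimax assumption.

**Example 2 (Log-loss).** Let $\mathcal X=\{1,2,\dots\}$, $\mathcal Y=\{0,1\}$, $\eta=1$ and $\ell_f(x,y)=-\ln f(y\mid x)$. Define
$$Q_i=\sum_{x<i}2^{-x-1}\delta_{(x,1)}+\big(\tfrac12+2^{-i}\big)\delta_{(i,0)},\qquad i\ge1.$$
Let $\mathcal P$ consist of all mixtures $P_w=\sum_iw_iQ_i$. Let $\mathcal F$ consist of their conditional distributions $f_w$ and the two predictors that put all mass on a fixed label. The model is correct, so every $P_w$ is $1$-stochastically mixable, with $H(P_w)\le\ln2$. Condition (D) holds, and therefore $\Gamma(1)=0$.

Take $\pi$ uniform on the two constant predictors, so that $e^{-m_\pi}\equiv1/2$. We claim that $\sup_iS_\pi(Q_i,f)=\infty$ for *every* $f\in\mathcal F$.

For the constant predictors, take $i=2$. If $w$ has finite support with largest element $x$, then $f_w(1\mid x)=0$, and we take $i=x+1$. Otherwise $t_x=\sum_{j>x}w_j$ is positive and decreases from $t_0=1$ to $0$. Since $P_w(x,1)=2^{-x-1}t_x$ and $P_w(x,0)\ge w_x/2$,
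$$S_\pi(Q_i,f_w)\ge\sum_{x<i}\frac{2^{-x-1}}{2f_w(1\mid x)}\ge\frac14\sum_{x<i}\frac{w_x}{t_x}\ge\frac14\sum_{x<i}\ln\frac{t_{x-1}}{t_x}=\frac14\ln\frac1{t_{i-1}}\longrightarrow\infty.$$

## 5 The Margin Condition and Fast Rates

For bounded losses, the margin condition is known to correspond to relaxed forms of stochastic mixability [1, Theorem 8], [3]. Theorem 3 turns this into a statement about the worst-case gap (Appendix A.4).

**Theorem 8.** *Let $\ell$ take values in $[0,B]$ with $0<B<\infty$, and let $(\mathcal F,\mathcal P)$ be regular. Then (3) holds for all $P\in\mathcal P$, with exponent $\kappa$ and a common $c_0>0$, if and only if*

- *for $\kappa=1$: $\Gamma(\eta)=0$ for some $\eta>0$;*
- *for $\kappa>1$: there is a $C<\infty$ such that $\Gamma(\eta)\le C\eta^{\kappa/(\kappa-1)}$ for all $\eta\in(0,1/B]$.*

The next corollary uses the standard analyses of the aggregating algorithm [2] and of progressive mixtures (see [6]). Lemma 4 adds that the learner need neither randomize nor leave $\mathcal F$, even for nonconvex models and unbounded losses.

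**Corollary 9.** *Let $(\mathcal F,\mathcal P)$ be regular and every $P\in\mathcal P$ well posed. Let $\mathcal G\subseteq\mathcal F$ have $N$ elements, and let $\eta,\delta>0$.*

1. *There is a deterministic estimator $\hat f\in\mathcal F$, based on $n$ independent observations, such that for all $P\in\mathcal P$*
$$\mathbf E\,R(P,\hat f)\le\min_{g\in\mathcal G}R(P,g)+\frac{\ln N}{\eta(n+1)}+\gamma(\eta)+\delta.$$
2. *If $\mathcal P$ contains all point masses, there is a deterministic sequential strategy with values in $\mathcal F$ whose regret against $\mathcal G$ is at most $\eta^{-1}\ln N+n(\gamma(\eta)+\delta)$ on every sequence of length $n$.*

The proof is in Appendix A.5. In particular, suppose that in Theorem 8 the margin condition holds uniformly over all distributions. Tuning $\eta$ then gives average regret $O((\ln N/n)^{\kappa/(2\kappa-1)})$ on *individual sequences*.

## 6 When Minimizers Are Not Unique

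Without well-posedness the gaps can differ, and we now determine by how much. Let $\psi$ be the inverse of $\varphi$ on $[0,\infty)$. It is increasing and concave, and
$$\max\{u,\sqrt{2u}\}\le\psi(u)\le u+\sqrt{2u}.$$
The lower bound follows from $\varphi(x)\le\min\{x,x^2/2\}$ for $x\ge0$. The upper bound follows from $1-s\le e^{-s-s^2/2}$ with $s=\sqrt{2u}$.

**Theorem 10.** *Let $\mathcal P$ be the convex hull of $k$ distributions. For every loss, every model and every $\eta>0$,*
$$\gamma(\eta)\le\Gamma(\eta)\le\frac1\eta\psi\big(k\eta\gamma(\eta)\big)\le k\gamma(\eta)+\sqrt{\frac{2k\gamma(\eta)}{\eta}}.$$

The theorem applies, for example, to all distributions on $k$ outcomes. Its proof (Appendix A.6) penalizes the search for a least favourable distribution by a barrier matched to $\psi$. The bound is nearly attained at every scale.

**Example 3.** Fix $k\ge2$ and $\eta,\epsilon>0$, and put $a=\psi(k\eta\epsilon)/\eta$. Let $\mathcal Z=\mathcal F=\{1,\dots,k\}$ and $\ell_f(z)=a\mathbf 1\{z=f\}$, and let $\mathcal P$ contain all distributions. Then $H(P)=a\min_zP(z)$ and $m_\pi(z)\ge\pi(z)(1-e^{-\eta a})/\eta$. Hence
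$$H(P)-\mathbf E_P\,m_\pi\le\min_zP(z)\,\frac{\varphi(\eta a)}\eta\le\epsilon.$$
For uniform $\pi$ we have $m_\pi\le a/k$, while every $f$ loses $a$ on some outcome. Thus
$$\gamma(\eta)\le\epsilon\qquad\text{and}\qquad\Gamma(\eta)\ge\Big(1-\frac1k\Big)\frac1\eta\psi(k\eta\epsilon).$$

## 7 Discussion — Related Work

Results (a) and (b) extend [1, Theorem 5], which builds on the finite-outcome results of Chernov, Kalnishkan, Zhdanov and Vovk [7]. For the exact central condition, (a) removes the minimax assumption of [3]. The results of [3] also cover approximate central conditions and predictions outside the model, under that assumption. We do not subsume those cases, and Example 3 shows that approximate conditions do not transfer without loss in general.

The ingredients of Lemma 4 have a long history. Grünwald and Dawid [8] obtain minimax acts as Bayes acts against least favourable distributions, under compactness or continuity conditions. Ricceri [9] uses uniqueness of minimizers in place of convexity under inf-compactness, and case (K) is a result of that kind. The same theme appears in the theory of Chebyshev sets [10]. Our ordering argument is the one behind Ekeland's variational principle [11]. Kardaras [12] proves that the log-optimal elements of suitable convex sets of random variables are dense, in probability, among the maximal elements. In cases (D) and (S), Lemma 4 gives an approximation that is uniform over a prescribed family $\mathcal P$, with neither compactness nor convexity of the model.

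The proof of Theorem 7 follows the fixed-point argument of defensive forecasting (Levin's lemma, see [7]). There continuity of the forecast is a hypothesis, whereas here it follows from stochastic mixability. In (d), the relation between the margin condition and $\gamma$ is essentially that of [1, 3], and the passage to $\Gamma$ is our addition. The projection used for (e) is Li's [4], extended to general losses by Grünwald and Mehta [13]. We know of no earlier version of Theorem 10 or Example 2.

## A Additional Material: Proofs

We use Fatou's lemma and dominated convergence for sequences that converge in probability. Both follow by passing to almost surely convergent subsequences.

### A.1 Proof of Lemma 4

Only the convex family $\mathcal P_m=\{Q\in\mathcal P\mid\mathbf E_Q\,m<\infty\}$ matters in (4). We may assume that it is nonempty.

**Case (D).** *Step 1: preliminaries.* The number $\bar H=\sup_{P\in\mathcal P}H(P)$ is finite. Otherwise we could choose $P_j$ with $H(P_j)\ge4^j$, and $\sum_{j\ge1}2^{-j}P_j\in\mathcal P$ would have infinite minimal risk.

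A dominated family has a countable subfamily with the same common null sets [14]. Take such a subfamily $\{Q_j\}$ of $\mathcal P_m$, and mix it with weights proportional to $2^{-j}/(1+\mathbf E_{Q_j}m)$. This gives $P_0\in\mathcal P_m$ with $Q\ll P_0$ for all $Q\in\mathcal P_m$.

Let $\mathcal C=\{tQ\mid t\ge0,\ Q\in\mathcal P_m\}$, a cone that is closed under addition. For $\mu\in\mathcal C$, let $|\mu|$ be its total mass and define
$$H(\mu)=\inf_f\int\ell_f\,\mathrm d\mu,\qquad G(\mu)=H(\mu)-\int m\,\mathrm d\mu.$$
By hypothesis, $-\infty<G\le0$. Write $\mu\preceq\nu$ if $\nu-\mu\in\mathcal C$ and $G(\nu)\ge G(\mu)+\delta|\nu-\mu|$. This relation is reflexive and transitive, and
$$s(\mu):=\sup\{|\nu-\mu|\ :\ \mu\preceq\nu\}\le-G(\mu)/\delta<\infty.$$

*Step 2: a maximal element.* Start from $\mu_0=P_0$, and choose $\mu_{j+1}=\mu_j+\sigma_j\succeq\mu_j$ with $|\sigma_j|\ge s(\mu_j)/2$. By transitivity $\sum_j|\sigma_j|\le s(\mu_0)$, so $\mu=\mu_0+\sum_j\sigma_j$ is a finite measure. Furthermore,
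$$\int m\,\mathrm d\mu_j=H(\mu_j)-G(\mu_j)\le\bar H|\mu|-G(\mu_0).$$
By monotone convergence, $\int m\,\mathrm d\mu_j\to\int m\,\mathrm d\mu<\infty$. Since $\mathcal P$ is closed under countable mixtures, $\mu$ and all the $\mu-\mu_j$ lie in $\mathcal C$.

Losses are nonnegative, so $H(\mu)\ge H(\mu_i)$ for every $i$. Hence, for every $j$,
$$G(\mu)\ge\limsup_iG(\mu_i)\ge G(\mu_j)+\delta|\mu-\mu_j|,$$
which says that $\mu_j\preceq\mu$. If now $\mu\preceq\mu+\sigma$, then $\mu_j\preceq\mu+\sigma$ for all $j$. This gives $|\sigma|\le s(\mu_j)\le2|\sigma_j|\to0$, so $\sigma=0$.

*Step 3: its risk minimizer satisfies (4).* Let $P=\mu/|\mu|$. Fix $Q\in\mathcal P_m$ and put $\beta=\mathbf E_Q\,m+\delta$. By Step 2, the relation $\mu\preceq\mu+tQ$ fails for every $t>0$. This means that $H(\mu+tQ)<H(\mu)+t\beta$. So there are $g_t\in\mathcal F$ with
$$\Big(\int\ell_{g_t}\,\mathrm d\mu-H(\mu)\Big)+tR(Q,g_t)\le t\beta.$$
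Both terms on the left are nonnegative. Therefore $R(Q,g_t)\le\beta$, and $R(P,g_t)\to H(P)$ as $t\downarrow0$.

By well-posedness, $\ell_{g_{1/n}}\to\ell_{f_P}$ in $P$-probability. Since $Q\ll P_0\ll P$, the convergence also holds in $Q$-probability. Fatou's lemma gives $R(Q,f_P)\le\beta$. As $f_P$ does not depend on $Q$, this proves (4).

**Case (S).** The weak topology on the distributions on $\mathcal Z$ is separable and metrizable. Hence the set $\{(Q,\mathbf E_Q\,m)\mid Q\in\mathcal P_m\}$, with the product topology, has a countable dense subset. Let $\mathcal D\subseteq\mathcal P_m$ be the corresponding distributions. The countable mixtures of $\mathcal D$ form a subfamily of $\mathcal P$ that satisfies (D), so some $f$ satisfies (4) on $\mathcal D$.

Given $Q\in\mathcal P_m$, choose $Q_n\in\mathcal D$ with $Q_n\to Q$ weakly and $\mathbf E_{Q_n}m\to\mathbf E_Q\,m$. Since $\ell_f$ is nonnegative and lower semicontinuous, the portmanteau theorem gives
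$$R(Q,f)\le\liminf_nR(Q_n,f)\le\mathbf E_Q\,m+\delta.$$

**Case (K).** For $Q\in\mathcal P$ and $\delta>0$, the set $\{f\mid R(Q,f)\le\mathbf E_Q\,m+\delta\}$ is closed by Fatou's lemma. Any finitely many of these sets intersect, because the convex hull of finitely many distributions satisfies (D). By compactness they all have a common point. □

### A.2 Proof of Corollary 6

Assume stochastic mixability for all $P$, and fix $x_0\in\mathcal X$. Taking $P=\delta_{x_0}\times P_Y$ shows that the model $\mathcal A$ on $\mathcal Z=\mathcal Y$ is $\eta$-stochastically mixable under every $P_Y$. By Theorem 5, $\ell$ is $\eta$-mixable.

For the converse we add a selection argument to the proof of [1, Lemma 6]. Fix $P$, $f\in\mathcal F_{\rm full}$ and $\lambda\in(0,1)$. Let $m$ be the mix loss of $(1-\lambda)\delta_{f_P}+\lambda\delta_f$. A regular conditional distribution $P(\mathrm dy\mid x)$ exists, and the set
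$$W=\Big\{(x,a)\ :\ \int\ell(y,a)\,P(\mathrm dy\mid x)\le\int m(x,y)\,P(\mathrm dy\mid x)\Big\}$$
is product measurable. By mixability, all its $x$-sections are nonempty.

For standard Borel $\mathcal A$, Aumann's theorem [15] states that such a set admits a measurable $g$ with $(x,g(x))\in W$ for almost every $x$. For countable $\mathcal X$ this is immediate. Thus $H(P)\le R(P,g)\le\mathbf E_P\,m$, and Lemma 1 finishes the proof. □

### A.3 Proof of Theorem 7

Suppose that $S_\pi(P,f)\le1$. If $\mathbf E_P\,m_\pi<\infty$, then the inequality $x\le e^x-1$ gives $R(P,f)\le\mathbf E_P\,m_\pi$. Otherwise this bound is trivial. So the stated condition implies $\gamma(\eta)=0$.

Conversely, assume stochastic mixability. Fix $\pi$, distributions $Q_1,\dots,Q_k\in\mathcal P$ and $\theta\in(0,1)$. For $w$ in the probability simplex, put
$$P_w=\sum_i\big((1-\theta)w_i+\theta/k\big)Q_i,\qquad f_w=f_{P_w},\qquad C_i=\Big\{w\ :\ S_\pi(Q_i,f_w)\le\frac1{1-\theta}\Big\}.$$

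The sets $C_i$ are closed. Indeed, if $w_n\to w$, there are $r_n\to1$ with $P_w/r_n\le P_{w_n}\le r_nP_w$. Then
$$R(P_w,f_{w_n})\le r_nH(P_{w_n})\le r_n^2H(P_w).$$
By Lemma 2, $\ell_{f_{w_n}}\to\ell_{f_w}$ in $P_w$-probability, and hence in $Q_i$-probability. Fatou's lemma gives $S_\pi(Q_i,f_w)\le\liminf_nS_\pi(Q_i,f_{w_n})$.

Next, $(1-\theta)\sum_iw_iS_\pi(Q_i,f_w)\le S_\pi(P_w,f_w)\le1$. So every $w$ lies in some $C_i$ with $w_i>0$. The Knaster–Kuratowski–Mazurkiewicz lemma [16] states that closed sets with this property have a common point.

It follows that the sets $\{f\mid S_\pi(Q,f)\le1/(1-\theta)\}$, for $Q\in\mathcal P$ and $\theta\in(0,1)$, have the finite intersection property. They are closed by (K) and Fatou's lemma. By compactness they have a common point $f$, which satisfies $\sup_QS_\pi(Q,f)\le1$. □

### A.4 Proof of Theorem 8

For given $P$ and $f$, write $d=\mathbf E_P\,\Delta_f$ and $v=\mathbf E_P\,\Delta_f^2$.

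(Only if) By Lemma 2 and Theorem 3, $\Gamma=\gamma$. For $\eta\le1/B$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
$$\mathbf E_P\,e^{-\eta\Delta_f}\le1+\eta(\eta v-c_0v^\kappa).$$
By (1), $\gamma(\eta)\le\sup_{v\ge0}(\eta v-c_0v^\kappa)$. For $\kappa=1$ this supremum is zero when $\eta\le c_0$. For $\kappa>1$ only $v\le(\eta/c_0)^{1/(\kappa-1)}$ contributes, so it is at most $c_0^{-1/(\kappa-1)}\eta^{\kappa/(\kappa-1)}$.

(If) Let $\kappa=1$. From $\gamma(\eta)=0$ we get $\mathbf E_P\,\varphi(\eta\Delta_f)\le\eta d$. Since $\varphi(x)\ge e^{-\eta B}x^2/2$ for $|x|\le\eta B$, condition (3) holds with $c_0=\eta e^{-\eta B}/2$.

Let $\kappa>1$, and let $\pi$ be uniform on $f$ and $f_P$. Then
$$m_\pi=\ell_{f_P}+\frac{\Delta_f}2-\frac1\eta\ln\cosh\frac{\eta\Delta_f}2.$$
Since $\ln\cosh x\ge x^2/4$ for $|x|\le1/2$, every $\eta\le1/B$ satisfies
$$\frac{\eta v}{16}-\frac d2\le\gamma(\eta)\le C\eta^{\kappa/(\kappa-1)}.$$
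Enlarge $C$ so that $(B^2/(32C))^{\kappa-1}\le1/B$. For $v>0$, take $\eta=(v/(32C))^{\kappa-1}$. The right-hand side becomes $\eta v/32$, and so $d\ge v^\kappa/(16(32C)^{\kappa-1})$. □

### A.5 Proof of Corollary 9

Assume $\gamma(\eta)<\infty$. Let $\pi_t(g)\propto\exp(-\eta\sum_{s\le t}\ell_g(z_s))$ on $\mathcal G$, with $\pi_t$ uniform if all these weights vanish. Telescoping gives, for every $T$,
$$\sum_{t=0}^{T-1}m_{\pi_t}(z_{t+1})\le\min_{g\in\mathcal G}\sum_{t=1}^T\ell_g(z_t)+\frac{\ln N}\eta.\tag{5}$$
For part 2, play in round $t+1$ a predictor $f$ with $\ell_f\le m_{\pi_t}+\gamma(\eta)+\delta$. Theorem 3 provides one.

For part 1, enumerate the distributions on $\mathcal G$ with rational weights. Let $\pi_t'$ be the first one with $\pi_t'\ge e^{-\eta\delta/2}\pi_t$, so that $m_{\pi'_t}\le m_{\pi_t}+\delta/2$. Obtain $\hat f$ by applying Lemma 4, with tolerance $\delta/2$, to
$$m=\gamma(\eta)+\frac1{n+1}\sum_{t=0}^nm_{\pi'_t}.$$
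Only countably many such $m$ occur. Fixing one predictor for each makes $\hat f$ measurable.

Let $Z_{n+1}$ be an additional independent observation. Since $\pi_t$ is independent of $Z_{t+1}$,
$$\mathbf E\,R(P,\hat f)\le\frac1{n+1}\,\mathbf E\sum_{t=0}^nm_{\pi_t}(Z_{t+1})+\gamma(\eta)+\delta.$$
Now apply (5) with $T=n+1$. □

### A.6 Proof of Theorem 10

Replacing $\ell$ by $\eta\ell$ reduces the claim to $\eta=1$. We need a form of Li's projection [4, 13], and include its proof.

**Lemma 11.** *Let $\eta=1$, $P\in\mathcal P$ and $L=\inf_\rho\mathbf E_P\,m_\rho$, where $\rho$ ranges over the distributions on $\mathcal F$. There is an $h\ge0$ with $\mathbf E_P\,h=L$ and $\mathbf E_P\,e^{h-\ell_{f_P}}\le1$, such that $\mathbf E_P\,m_{\rho_n}\to L$ implies $m_{\rho_n}\to h$ in $P$-probability.*

*Proof.* Note that $L\le H(P)<\infty$. If $m_\rho$ and $m_{\rho'}$ are integrable, evaluating the mix loss of $(\rho+\rho')/2$ gives
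$$\mathbf E_P\ln\cosh\frac{m_\rho-m_{\rho'}}2\le\frac{\mathbf E_P\,m_\rho+\mathbf E_P\,m_{\rho'}}2-L.$$
So every minimizing sequence $m_{\rho_n}$ is Cauchy in probability. Interleaving two such sequences shows that they have the same limit $h$. By Fatou's lemma, $\mathbf E_P\,h\le L$.

For $\lambda\in(0,1)$, the mix loss of $(1-\lambda)\rho_n+\lambda\delta_{f_P}$ lies between $0$ and $\ell_{f_P}-\ln\lambda$. By dominated convergence,
$$L\le\mathbf E_P\big[-\ln\big((1-\lambda)e^{-h}+\lambda e^{-\ell_{f_P}}\big)\big]\le\mathbf E_P\,h-\ln(1-\lambda).$$
Letting $\lambda\downarrow0$ gives $\mathbf E_P\,h=L$. Lemma 1 then gives $\mathbf E_P\,e^{h-\ell_{f_P}}\le1$. □

*Proof of Theorem 10.* Let $\mathcal P$ be spanned by $Q_1,\dots,Q_k$. Assume $\gamma(1)<\infty$, fix $\epsilon>\gamma(1)$ and $\pi$, and put $M_i=\mathbf E_{Q_i}m_\pi$. It suffices to find an $f$ with
$$R(Q_i,f)\le M_i+\psi(k\epsilon)\qquad\text{for all }i.\tag{6}$$
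We may discard each $Q_i$ with $M_i=\infty$, since doing so increases neither $k$ nor $\gamma(1)$. If none remains, there is nothing to prove.

For a probability vector $w$ with positive entries, let $P_w=\sum_iw_iQ_i$ and $f_w=f_{P_w}$. Let $L(w)$ and $h_w$ be given by Lemma 11 for $P_w$. Then $0\le L(w)\le w\cdot M$ and $H(P_w)-L(w)\le\epsilon$. The function $L$ is concave and finite, so it is continuous on the open simplex.

*Step 1: comparing $f_w$ with $h_w$.* Put $u=\ell_{f_w}-h_w$. By Lemma 11,
$$\mathbf E_{P_w}\varphi(u)\le\mathbf E_{P_w}u=H(P_w)-L(w)\le\epsilon.$$
Since $\varphi$ is nonnegative and convex, $w_i\,\varphi(\mathbf E_{Q_i}u)\le\epsilon$. Therefore
$$R(Q_i,f_w)\le\mathbf E_{Q_i}h_w+\psi(\epsilon/w_i).\tag{7}$$

*Step 2: choosing $w$.* Define
$$b(t)=-\int_t^1\psi(\epsilon/s)\,\mathrm ds,\qquad J(w)=L(w)-w\cdot M+\sum_jb(w_j).$$
Since $\psi(x)\ge x$, we have $J(w)\le\epsilon\sum_j\ln w_j$, which tends to $-\infty$ at the boundary. So $J$ attains its maximum at some $w$ in the open simplex.

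Fix $i$ and put $w^t=(1-t)w+te_i$, where $e_i$ is the $i$-th unit vector. Expanding $b$ in the inequality $J(w^t)\le J(w)$ gives, as $t\downarrow0$,
$$L(w^t)\le L(w)+t\Big(M_i-w\cdot M-\psi(\epsilon/w_i)+\sum_jw_j\psi(\epsilon/w_j)\Big)+o(t).$$
By concavity, $\sum_jw_j\psi(\epsilon/w_j)\le\psi(k\epsilon)$. Using also $w\cdot M\ge L(w)$, we obtain
$$L(w^t)\le(1-t)L(w)+t\beta_i+o(t),\qquad\beta_i=M_i-\psi(\epsilon/w_i)+\psi(k\epsilon).$$

*Step 3: bounding the risk of $h_w$.* Choose $\rho_t$ with $\mathbf E_{P_{w^t}}m_{\rho_t}\le L(w^t)+t^2$. Then
$$(1-t)\big(\mathbf E_{P_w}m_{\rho_t}-L(w)\big)+t\,\mathbf E_{Q_i}m_{\rho_t}\le t\beta_i+o(t).$$
Both terms on the left are nonnegative. Hence $\mathbf E_{P_w}m_{\rho_t}\to L(w)$ and $\limsup_{t\downarrow0}\mathbf E_{Q_i}m_{\rho_t}\le\beta_i$.

By Lemma 11, $m_{\rho_t}\to h_w$ in $P_w$-probability, and so in $Q_i$-probability. Fatou's lemma gives $\mathbf E_{Q_i}h_w\le\beta_i$. Substituting this into (7) proves (6) with $f=f_w$. Finally, let $\epsilon\downarrow\gamma(1)$. □
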